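# Necessary and sufficient conditions for a proper posterior in Bayesian adaptive spline smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bayesian adaptive smoothing spline of Yue, Speckman and Sun (2012) penalizes $p$th differences, gives the local log precisions a $q$th order intrinsic prior, and uses the invariance prior for the error precision. For $q=1$, its posterior is known to be proper when the two smoothing parameters have a proper prior with a negative moment whose order grows with the sample size. With one observation at each design point, we determine the integrated likelihood of the smoothing parameters up to constant factors, for every data vector and every $q$. This gives a necessary and sufficient condition for propriety under an arbitrary prior on these parameters. If no $p$th difference of the data vanishes, an event of probability one, the negative moment is unnecessary and some improper priors are allowed. For such data, orders $q\ge2$ also give proper posteriors under proper priors with a logarithmic moment, contrary to an earlier claim. Vanishing differences change the answer, and we show exactly how. For additive models with $q=1$ that satisfy a rank condition, every proper prior on the smoothing parameters gives a proper posterior for almost all data.

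**Keywords** Adaptive smoothing · Integrated likelihood · Intrinsic Gaussian Markov random field · Posterior propriety · Rounded data

## 1 Introduction

A spline with one smoothing parameter fits poorly when a curve is flat in some places and changes quickly in others. A Bayesian remedy is to give each difference of the curve its own precision and to smooth the log precisions with a second prior (Lang et al. 2002). Several levels of the resulting hierarchy are improper. Existence of the posterior must therefore be proved, because a Gibbs sampler may give no sign that its target does not exist (Hobert and Casella 1996).

We study the Bayesian adaptive smoothing spline (BASS) of Yue, Speckman and Sun (2012), hereafter YSS. It has $n$ observations, a penalty of order $p$, an intrinsic Gaussian Markov random field (IGMRF) of order $q$ for the log precisions, and smoothing parameters $\xi_1,\xi_2$. Theorem 1 of YSS states that the posterior is proper if the prior of $(\xi_1,\xi_2)$ is proper and $E\xi_2^{-(n-p)/2}<\infty$. Its proof takes $q=1$ and data that are not a polynomial of degree less than $p$. The moment condition led YSS to an inverse gamma prior for $\xi_2$. They also state that $q\ge2$ gives an improper posterior, and Yue et al. (2014, Sect. 3.3 of the preprint) cite them in requiring a proper prior for the log smoothing function.

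Our main result replaces the sufficient condition by a necessary and sufficient one, valid for all $q$, all data and all priors on $(\xi_1,\xi_2)$. The answer depends on which $p$th differences of the data are exactly zero. If none is, the integrated likelihood stays bounded as $\xi_2\to0$ for fixed $\xi_1$. No negative moment is then needed, and higher orders $q$ can be used. If some are, as happens with rounded data, the integrated likelihood is either infinite or grows at a rate that we find exactly.

As far as we know, the theorem of YSS has remained the best result for this model. Yue and Speckman (2010) treat a two-dimensional version. For non-adaptive splines, Speckman and Sun (2003) gave necessary and sufficient conditions, and Sun and Speckman (2008) considered additive models. Related conditions for mixed and structured additive models are due to Sun et al. (2001), Fahrmeir and Kneib (2009) and Klein and Kneib (2016). Other adaptive priors were proposed by Faulkner and Minin (2018) and Kowal et al. (2019). Mascaretti and Kowal (2026) prove propriety for a graph version of these, with proper priors on both the error variance and the log variances.

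Three ideas used here come from earlier work. Berger et al. (2001), among others, decided propriety from the order of an integrated likelihood. Fernández and Steel (1999) showed that rounded samples, although of probability zero, can destroy a posterior. The role below of a linear program and the dimension of its optimal face parallels the Newton polyhedron method for marginal likelihoods (see Lin 2017).

Section 2 describes the model and states the results, Sect. 3 gives two examples, and Sect. 4 concludes. Proofs are collected in the Appendix.

## 2 Bayesian adaptive smoothing splines

### 2.1 The model and its priors

The observations follow

$$y=z+\varepsilon,\qquad \varepsilon\sim N(0,\tau^{-1}I_n).\tag{1}$$

Let $m=n-p$, $1\le q\le m$ and $\nu=m-q$. Let $B$ be the $m\times n$ matrix of $p$th differences and $A$ the $m\times m$ structure matrix of order $q$. Write $H=\{\gamma\in\mathbb R^m:\mathbf 1'\gamma=0\}$ and $D_\gamma=\mathrm{diag}(e^{\gamma_1},\dots,e^{\gamma_m})$. The priors of YSS, their (11) and (12), are

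$$\begin{aligned}
[z\mid\tau,\xi_1,\gamma]&\propto(\tau\xi_1)^{m/2}\exp\left(-\tfrac12\tau\xi_1\,z'B'D_\gamma Bz\right),\\
[\gamma\mid\tau,\xi_1,\xi_2]&\propto(\tau\xi_1\xi_2)^{\nu/2}\exp\left(-\tfrac12\tau\xi_1\xi_2\,\gamma'A\gamma\right),\quad\gamma\in H,\\
[\tau]&\propto1/\tau .
\end{aligned}\tag{2}$$

We use only that $B$ has rank $m$, and that $A$ is non-negative definite with a $q$-dimensional null space $\mathcal P$ containing $\mathbf 1$. Unequally spaced designs are thus included. With equal spacing, $\mathcal P$ consists of the polynomial sequences of degree less than $q$.

The prior $\pi$ of $(\xi_1,\xi_2)$ may be any non-zero $\sigma$-finite measure on $(0,\infty)^2$. The posterior is proper exactly when $\int L\,\mathrm d\pi<\infty$, where

$$L(\xi_1,\xi_2)=\iiint[y\mid z,\tau]\,[z\mid\tau,\xi_1,\gamma]\,[\gamma\mid\tau,\xi_1,\xi_2]\,[\tau]\,\mathrm dz\,\mathrm d\gamma\,\mathrm d\tau.$$

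We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Positive constants $c,C$ may depend on $y$, $A$ and $B$, but never on $\xi_1$ or $\xi_2$.

### 2.2 An exact condition for propriety

Let $w=By$, $Z=\{k:w_k=0\}$, $S=\{k:w_k\ne0\}$ and $r=|Z|$. For $u\in\mathbb R^m$ with mean $\bar u$, and real $\kappa$ and $t$, define

$$f_\kappa(u)=\sum_{k=1}^m\min(u_k,\bar u+\kappa),\qquad g_\kappa(t)=\min\{mt,\ r(t+\kappa)\}.$$

Bounding each minimum by one of its arguments gives

$$f_\kappa(u)\le g_\kappa(\bar u)\quad\text{whenever }u_k\le0\text{ for all }k\in S.\tag{3}$$

Let $\mathcal C=\{v\in\mathcal P:v_k\le0\text{ for all }k\in S\}$. Finiteness of $L$ is decided by the condition

$$f_0(v)<0\quad\text{for every non-zero }v\in\mathcal C.\tag{4}$$

It holds if $r=0$. It fails if $r=m$, as $v=\mathbf 1$ shows. Under (4), define

$$\beta=\max_{v\in\mathcal C}f_1(v),\qquad \theta=\max\{\bar v:v\in\mathcal C,\ f_1(v)=g_1(\bar v)\}.\tag{5}$$

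Let $F$ and $G$ be the respective sets of maximizers, and put $i=\dim F$ and $j=\dim G$.

These quantities are well defined. By (4) and homogeneity, $f_1(v)\le m-c\|v\|$ on $\mathcal C$. The point $0$ is feasible in both problems, and any feasible point at least as good has $f_1\ge0$. Hence the maxima are attained, $\beta,\theta\ge0$, and $F$ and $G$ are compact polytopes. They can be found by linear programming.

Usually no computation is needed. Call the data *regular* if every non-zero $v\in\mathcal C$ has $\bar v<0$. By (3), regular data satisfy (4) and have $\beta=\theta=i=j=0$. The data are regular whenever $r=0$, and whenever $q=1$ and $w\neq0$.

Now set

$$\kappa=\log(1/\xi_1),\qquad \ell=\log(1/\xi_2),\qquad\Lambda=1+(\log\xi_1)_+,$$

$$b=1+\tfrac12(\ell-\theta\kappa_+)_+,\qquad t_*=\max(\ell,\theta\kappa_+)-2\log b,\qquad x(t)=mt-r(t+\kappa).$$

For $\rho\ge1$, let

$$V(\rho,x)=\begin{cases}\min(\rho,1+|x|)^{\,r-1},&x\ge0,\\ \min(\rho,1+|x|)^{\,m-1},&x<0.\end{cases}$$

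The order of $L$ is described by three functions:

$$\begin{aligned}
W_0&=\Lambda^{q-1}\min\{1,\ \max(1,\xi_1)\,\xi_2\Lambda^2\}^{\nu/2},\\
W_1&=e^{g_\kappa(t_*)/2}\,b^{-\nu}\,(1+\kappa_+/b)^j\,V(b,x(t_*)),\\
W_2&=\xi_1^{-\beta/2}(1+\kappa)^i\,I(\xi_1\le1).
\end{aligned}$$

**Theorem 1** *Consider model (1) with priors (2). The following statements hold uniformly over $(\xi_1,\xi_2)\in(0,\infty)^2$.*

(a) *If $r=0$, then $L\asymp W_0$. The posterior is proper if and only if $\int W_0\,\mathrm d\pi<\infty$.*

(b) *If $r\ge1$ and (4) holds, then $L\asymp W_0+W_1+W_2$. The posterior is proper if and only if $\int(W_0+W_1+W_2)\,\mathrm d\pi<\infty$.*

(c) *If (4) fails, then $L\equiv\infty$, and the posterior is improper for every $\pi$.*

Appendix A.1 contains the proof. The three cases are exhaustive, and case (a) has probability one under (1).

*Remark 1* Take $q=1$, fix $\xi_1$, and let $\xi_2\to0$. Then $L$ has order $\xi_2^{(m-1)/2}$ if $r=0$, and order $\xi_2^{-r/2}\{\log(1/\xi_2)\}^{-m}$ if $1\le r<m$. A vanishing difference rewards a very large local precision, and a small $\xi_2$ lets that precision separate from the others.

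### 2.3 Choice of hyperpriors

The first consequence identifies the role of the moment condition of YSS. All three corollaries are proved in Appendix A.2.

**Corollary 1** (a) *Let $r=0$ and let $\pi$ be proper. If $q=1$, the posterior is proper. For general $q$, the condition $E\Lambda^{q-1}<\infty$ is sufficient, and it is also necessary when $\xi_1$ and $\xi_2$ are independent.*

(b) *Let $q=1$ and $1\le r<m$, and let $\pi_2$ be a probability distribution. The posterior is proper for every $\pi$ with $\xi_2$-marginal $\pi_2$ if and only if*

$$\int_{(0,1)}\xi_2^{-m/2}\{1+\log(1/\xi_2)\}^{-m}\,\mathrm d\pi_2<\infty .$$

This contains Theorem 1 of YSS. Their moment condition can be deleted for almost all data. For the remaining data with $w\ne0$, it is within a logarithmic factor of the best condition on the marginal of $\xi_2$ alone. Part (a) also shows that the improper priors on $\gamma$ with $q\ge2$ can give proper posteriors.

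Next consider the possibly improper densities

$$[\xi_1,\xi_2]\propto\prod_{l=1}^2\xi_l^{a_l-1}(s_l+\xi_l)^{-a_l-c_l},\qquad a_l,c_l\in\mathbb R,\quad s_l>0.\tag{6}$$

The Pareto prior that YSS use for $\xi_1$ has $a_1=c_1=1$.

**Corollary 2** *Suppose that the data are regular and $\nu\ge2$. Under (6), the posterior is proper if and only if $a_1,c_1,c_2>0$ and*

$$\begin{cases}a_2>-\min(c_1,\ \nu/2),&\text{if }r=0,\\[2pt] a_2\ge\max\{r/2,\ m/2-a_1(m-r)/r\},&\text{if }r\ge1.\end{cases}$$

In particular, the prior of $\xi_2$ may be improper at zero when $r=0$. For the prior recommended by YSS, the criterion takes the following form for all data.

**Corollary 3** *Let $\xi_1$ have the Pareto prior and, independently, let $\xi_2$ have a proper inverse gamma prior. For any $q$ and $y$, the posterior is proper if and only if (4) holds and $\beta<2$.*

### 2.4 Additive models

Covariates, replicates and unobserved locations are accommodated by

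$$y=X_1\mu+X_2z+\varepsilon,\qquad\varepsilon\sim N(0,\tau^{-1}I_N),\qquad[\mu]\propto1.\tag{7}$$

When there are missing locations and no replicates, Theorem 2 of YSS requires a negative moment of $\xi_1\xi_2$. For almost all data this too can be dropped. Let the columns of $N_p$ be a basis of the null space of $B$.

**Theorem 2** *Consider model (7) with priors (2) and $q=1$. Suppose that $X_0=(X_1,X_2N_p)$ has full column rank and fewer than $N$ columns. For $y$ outside a finite union of proper linear subspaces of $\mathbb R^N$, the integrated likelihood of $(\xi_1,\xi_2)$ is bounded. For such $y$, every proper $\pi$ gives a proper posterior.*

This is proved in Appendix A.3.

## 3 Examples

Both examples use an equally spaced design.

*Example 1* Let $q=1$, $m\ge3$ and $w\ne0$, and give $\xi_1$ and $\xi_2$ independent Pareto priors. The moment condition of YSS fails. Corollary 2 with $a_l=c_l=1$ shows that the posterior is proper if and only if $r\le2$. For $p=2$, the number $r$ counts the consecutive triples of observations in arithmetic progression. Three such triples make the posterior improper, however large the sample.

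*Example 2* Let $q=2$ and $m\ge5$, and use the prior of Corollary 3. Then the posterior is proper if and only if $w_k\ne0$ for some $k\ge m/2$ and for some $k\le m/2+1$.

To verify this, assume $w\ne0$, since otherwise (4) fails. Write $v_k=\bar v+s\{k-(m+1)/2\}$ and note that $f_\kappa(v)=m\bar v-\sum_k(v_k-\bar v-\kappa)_+$. By the symmetry $k\mapsto m+1-k$, it is enough to examine slopes $s\ge0$ and $k_0=\max S$.

- If $k_0\le(m-1)/2$, then $v_k=2(k-k_0)/(m-1)$ defines a point of $\mathcal C$ with $f_1(v)=m\bar v>2$. The posterior is improper.
- If $k_0\ge(m+1)/2$ or $s=0$, every non-zero $v\in\mathcal C$ under consideration has $\bar v\le0$. Hence $f_0(v)<0$ and $f_1(v)\le0$.
- If $k_0=m/2$ and $s>0$, then $\bar v\le s/2$ on $\mathcal C$. Keeping the last two terms of the sum gives $f_\kappa(v)\le2\kappa-(m/2-2)s$. Hence $f_0(v)<0$ and $f_1(v)<2$.

Corollary 3 now gives the assertion.

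## 4 Summary and discussion

Theorem 1 settles posterior propriety for BASS with one observation per design point and the invariance prior on $\tau$. The data enter the criterion only through the positions of their vanishing $p$th differences. When there are none, neither the negative moment nor the restriction to $q=1$ is required. With rounded data, these positions should be checked before using a higher order $q$ or a prior with substantial mass near $\xi_2=0$.

For additive models, Theorem 2 gives only a sufficient condition, for $q=1$ and almost all data. We have not obtained an exact criterion for general designs, and we have not considered adaptive P-splines.

## Appendix A. Proofs

Write

$$\alpha=\frac{m+\nu}2,\qquad d(u)=\mathrm{dist}(u,\mathcal P),\qquad M(u)=\max_{k\in S}u_k,\qquad\rho(t)=e^{(\ell-t)/2},$$

with $M=-\infty$ if $S$ is empty, and let $h(u)=g_\kappa(\bar u)-f_\kappa(u)$. The functions $f_\kappa$, $g_\kappa$ and $h$ are Lipschitz, uniformly in $\kappa$. For $\kappa\ge0$ we have $f_\kappa(\kappa v)=\kappa f_1(v)$ and $g_\kappa(\kappa t)=\kappa g_1(t)$. On $H$, both $\max_k\gamma_k$ and $-\min_k\gamma_k$ are at least $c\|\gamma\|$. Six lemmas prepare the proof of Theorem 1.

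**Lemma 1** (Hoffman 1952) *For every real matrix $K$ there is a constant $C$ such that, for every vector $a$ with $\{v:Kv\le a\}\neq\emptyset$ and every $u$,*

$$\mathrm{dist}(u,\{v:Kv\le a\})\le C\|(Ku-a)_+\|.$$

The constant does not depend on $a$. In applications, an inequality $f_\kappa(u)\ge l$ is read as $2^m$ linear inequalities, whose largest violation is $(l-f_\kappa(u))_+$. The constraint $u\in\mathcal P$ has violation of order $d(u)$.

**Lemma 2** *We have*

$$L\asymp\xi_2^{\nu/2}\int_H e^{f_\kappa(\gamma)/2}\left\{e^{\min(\kappa,M(\gamma))}+\xi_2d(\gamma)^2\right\}^{-\alpha}\mathrm d\gamma.\tag{8}$$

*Moreover, for each fixed $R\ge1$,*

$$L\asymp\int_{\Omega_R}e^{f_\kappa(u)/2}\rho(\bar u)^{-\nu}\,\mathrm du,\tag{9}$$

*where $\Omega_R=\{u\in\mathbb R^m:\min(\bar u+\kappa,M(u))\le R-1,\ d(u)\le R\rho(\bar u)\}$.*

*Proof* Put $\delta=\tau\xi_1$. Since $|D_\gamma|=1$, the prior of $z$ is a constant times the $N(0,\delta^{-1}D_\gamma^{-1})$ density at $Bz$. Integrating out $z$ therefore leaves a constant times the $N(0,\delta^{-1}\Sigma)$ density at $w$, where $\Sigma=\xi_1BB'+D_\gamma^{-1}$. As $\mathrm d\tau/\tau=\mathrm d\delta/\delta$, a gamma integral gives

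$$L=C\xi_2^{\nu/2}\int_H|\Sigma|^{-1/2}\left(w'\Sigma^{-1}w+\xi_2\gamma'A\gamma\right)^{-\alpha}\mathrm d\gamma .$$

Because $BB'$ is positive definite, $\Sigma$ lies between two constant multiples of $\mathrm{diag}(e^{-\min(\kappa,\gamma_k)})$ in the non-negative definite order. Hence

$$|\Sigma|^{-1/2}\asymp e^{f_\kappa(\gamma)/2},\qquad w'\Sigma^{-1}w\asymp e^{\min(\kappa,M(\gamma))}.$$

Also $\gamma'A\gamma\asymp d(\gamma)^2$. This proves (8).

For $a,a'\ge0$,

$$(a+a')^{-\alpha}\asymp\int e^{\alpha t}\,I(e^ta\le e^{R-1},\ e^ta'\le R^2)\,\mathrm dt .$$

Insert this in (8) and put $u=\gamma+t\mathbf 1$. The identities $f_\kappa(u)=f_\kappa(\gamma)+mt$ and $\xi_2e^t=\rho(t)^{-2}$ give (9). □

Split the integral over $\Omega_1$ as $I_0+I_1+I_2$, according to the regions

$$\{\bar u+\kappa\le0\},\qquad\{\bar u+\kappa>0,\ \bar u\le\ell\},\qquad\{\bar u+\kappa>0,\ \bar u>\ell\}.$$

In the last two parts, $M(u)\le0$.

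**Lemma 3** *For all data, $I_0\lesssim W_0\lesssim L$.*

*Proof* The space $H$ is the orthogonal sum of $H\cap\mathcal P$ and $\mathcal P^\perp$, of dimensions $q-1$ and $\nu$. Integrating over these separately shows that, for fixed $a>\nu/2$ and all $\zeta>0$, $\Lambda\ge1$,

$$\zeta^{\nu/2}\int_He^{-c\|\gamma\|/\Lambda}\{1+\zeta d(\gamma)^2\}^{-a}\,\mathrm d\gamma\asymp\Lambda^{q-1}\min(1,\zeta\Lambda^2)^{\nu/2}.\tag{10}$$

The same holds with the integral restricted to $\|\gamma\|\le\Lambda$.

Reversing the last step of Lemma 2 shows that $I_0$ has the order of (8) with $\min(\kappa,M(\gamma))$ replaced by $\kappa$. With $\zeta=\xi_1\xi_2$, this reads

$$I_0\asymp\zeta^{\nu/2}\int_H\exp\Big\{-\tfrac12\sum_k(\kappa-\gamma_k)_+\Big\}\{1+\zeta d(\gamma)^2\}^{-\alpha}\,\mathrm d\gamma.$$

The sum is at least $(c\|\gamma\|-\Lambda)_+\ge c\|\gamma\|/\Lambda-1$, so (10) gives $I_0\lesssim W_0$.

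If $\xi_1\ge1$, the sum is at most $m$ on $\|\gamma\|\le\Lambda$, so $L\gtrsim I_0\gtrsim W_0$. If $\xi_1<1$, restrict (8) to $\|\gamma\|\le1$, where $f_\kappa\ge-m$ and $M\le1$. Then (10) gives $L\gtrsim\min(1,\xi_2)^{\nu/2}=W_0$. □

In Lemmas 4–6, assume (4) and $r\ge1$, so that also $r<m$. For $t+\kappa\ge0$, let

$$H_t=\{u:\bar u=t,\ M(u)\le0\},\qquad\Delta_t=\{u\in H_t:h(u)=0\}.$$

By (3), $h\ge0$ on $H_t$.

**Lemma 4** *Let $t+\kappa\ge0$ and $\rho,T\ge1$. Then $\Delta_t$ is non-empty, and the following bounds hold uniformly.*

(a) *The part of $\{u\in H_t:h(u)\le T\}$ in any ball of radius $\rho$ has $(m-1)$-dimensional volume $\lesssim T^mV(\rho,x(t))$.*

(b) *For $u^0\in\Delta_t$, the unit neighbourhood in $\mathbb R^m$ of $\{u\in\Delta_t:\|u-u^0\|\le2\rho\}$ has volume $\gtrsim V(\rho,x(t))$.*

*Proof* Write $x=x(t)$. For $u\in H_t$, put $a_k=-u_k\ge0$ on $S$ and $a_k=t+\kappa-u_k$ on $Z$. Then $\sum_k a_k=-x$ and

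$$f_\kappa(u)=mt-\sum_k(-a_k)_+=r(t+\kappa)-\sum_k(a_k)_+ .$$

Thus $h=\sum_k(-a_k)_+$ if $x<0$, and $h=\sum_k(a_k)_+$ if $x\ge0$.

In both cases $h\le T$ confines each $a_k$ to an interval of length $|x|+2T$. Within the ball, that length is at most $2T\min(\rho,1+|x|)$. If $x\ge0$, we also have $0\le a_k\le T$ on $S$. Parameterizing $H_t$ by all coordinates except one from $Z$ proves (a).

The same formulas show that $\Delta_t$ is a regular simplex of edge $\sqrt2|x|$. Its dimension is $m-1$ if $x<0$ and $r-1$ if $x>0$. If $x=0$ it is a point, and (b) is trivial. Otherwise, contract it towards $u^0$ by the factor $\min(1,\rho/|x|)$. The unit neighbourhood of the contracted simplex has volume $\asymp V(\rho,x)$, which proves (b). □

**Lemma 5** *If $t+\kappa\ge0$ and $u\in H_t$, then*

$$\mathrm{dist}(u,\kappa_+G)\lesssim d(u)+h(u)+(\theta\kappa_+-t)_+ .$$

*Proof* Let $\kappa\ge0$. Choose $l(v,s)$ to be $m\bar v$ or $r(\bar v+s)$ so that $l(u,\kappa)=g_\kappa(t)$. Consider the homogeneous linear system in $(v,s)$

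$$v\in\mathcal C,\qquad s\ge0,\qquad\bar v\ge\theta s,\qquad f_s(v)\ge l(v,s).$$

Every solution has $f_s(v)=g_s(\bar v)\ge0$ by (3). Hence $v\in sG$: this follows from (5) if $s>0$, and from (4) if $s=0$. Lemma 1 gives a solution $(v,s)$ whose distance from $(u,\kappa)$ is $\lesssim d(u)+h(u)+(\theta\kappa-t)_+$. Since $G$ is bounded, $\mathrm{dist}(u,\kappa G)\le\|u-v\|+C|\kappa-s|$, as required.

Let $\kappa<0$. Then $x(t)>0$, and the formula for $h$ in Lemma 4 gives $h(u)\ge\sum_k(-u_k)_+$. By (4), the system $v\in\mathcal C$, $v\ge0$ has only the solution $0$. Lemma 1 gives $\|u\|\lesssim d(u)+h(u)$. □

**Lemma 6** *For $t\le\ell$, define*

$$\Psi(t)=e^{g_\kappa(t)/2}\rho(t)^{-\nu}\{1+\kappa_+/\rho(t)\}^jV(\rho(t),x(t)).$$

*For all $s\ge0$, we have $e^{-Cs}\Psi(t)\le\Psi(t-s)\le Ce^{-s/2}\Psi(t)$.*

*Proof* The two formulas for $V$ agree at $x=0$, and $\log\Psi$ is uniformly Lipschitz. This gives the first inequality.

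For the second, split $[t-s,t]$ at the zero of $x(\cdot)$ if necessary, so that we may assume $x$ has one sign. Then $g_\kappa$ has a constant slope $k\in\{m,r\}$, and the exponent in $V$ is $k-1$. On passing from $t$ to $t-s$, the quantity $\min(\rho,1+|x|)$ grows by a factor of at most $\max(e^{s/2},1+ms)\le Ce^{s/2}$. The two middle factors of $\Psi$ do not increase. The ratio is therefore at most $Ce^{-ks/2}e^{(k-1)s/2}=Ce^{-s/2}$. □

### A.1 Proof of Theorem 1

**Part (a).** By Lemma 3, only $L\lesssim W_0$ remains. Here $M(\gamma)=\max_k\gamma_k\ge c\|\gamma\|$. If $\kappa\le0$, then $\min(\kappa,M)=\kappa$, so $L\asymp I_0\lesssim W_0$.

If $\kappa>0$, then $\min(\kappa,M)\ge0$ and

$$f_\kappa(\gamma)=-\sum_k(\gamma_k-\kappa)_+\le-(M-\kappa)_+.$$

Since $(M-\kappa)_++\min(\kappa,M)=M$, the integrand in (8) is at most

$$e^{-M(\gamma)/4}\{1+\xi_2d(\gamma)^2\}^{-(\alpha-1/4)}.$$

As $\alpha-1/4>\nu/2$, (10) gives $L\lesssim\min(1,\xi_2)^{\nu/2}=W_0$.

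**Part (b).** From $t_*-\theta\kappa_+=2(b-1-\log b)$ we obtain

$$\max(0,b-2)\le t_*-\theta\kappa_+\le2b.\tag{11}$$

If $\ell\ge\theta\kappa_+$, then $\rho(t_*)=b$ and $W_1=\Psi(t_*)$. We shall also use

$$1+W_1\lesssim W_0\quad\text{if }t_*+\kappa<0.\tag{12}$$

Indeed, in that case (11) gives $\kappa<0$ and $b\le2\Lambda$. Moreover $\xi_1\xi_2b^2\ge e^{-\kappa-t_*}>1$. Hence $W_0\asymp\Lambda^{q-1}$, whereas $W_1\le b^{m-1-\nu}=b^{q-1}$.

*Step 1: $I_1\lesssim W_1$.* For $-\kappa<t\le\ell$, write $\rho=\rho(t)\ge1$ and set

$$U_t=\{u\in H_t:d(u)\le\rho\},\qquad\sigma=\sigma(t)=(\theta\kappa_+-t)_+.$$

Let $T\ge1$. By Lemma 5, the set $\{u\in U_t:h(u)\le T\}$ lies within distance $C(\rho+T+\sigma)$ of $\kappa_+G$. As $\dim G=j$, it can be covered by $C(1+\kappa_+/\rho)^j(T+\sigma)^m$ balls of radius $\rho$. Apply Lemma 4(a) to each ball and sum over integer $T$. This gives

$$\int_{U_t}e^{-h/4}\lesssim(1+\sigma)^m(1+\kappa_+/\rho)^jV(\rho,x(t)).$$

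Every point of $\kappa_+G$ has mean $\theta\kappa_+$. Lemma 5 therefore also gives a constant $c_0\in(0,1]$ such that, on $U_t$,

$$h\ge\eta(t):=\{c_0(t-\theta\kappa_+)-\rho(t)\}_+ .$$

Since $f_\kappa=g_\kappa(t)-h$ on $U_t$, we conclude that

$$I_1\lesssim\int_{-\infty}^{\ell}\{1+\sigma(t)\}^m\,\Psi(t)\,e^{-\eta(t)/4}\,\mathrm dt.\tag{13}$$

If $\ell<\theta\kappa_+$, Lemma 6 bounds (13) by a constant times

$$(1+\theta\kappa_+-\ell)^me^{g_\kappa(\ell)/2}(1+\kappa_+)^j\lesssim e^{g_\kappa(\theta\kappa_+)/2}(1+\kappa_+)^j=W_1,$$

because $g_\kappa$ has slope at least $1$.

Let $\ell\ge\theta\kappa_+$. For $t\le t_*$ we have $\sigma(t)\le t_*-t$, so this range contributes $\lesssim\Psi(t_*)=W_1$ by Lemma 6. For $t=t_*+s$ with $0\le s\le2\log b$, Lemma 6 and (11) give

$$\sigma(t)=0,\qquad\Psi(t)\le e^{Cs}W_1,\qquad\eta(t)\ge c_0(b-2)-be^{-s/2}.$$

The range $s\le2\log(2/c_0)$ contributes $\lesssim W_1$. On the rest, $\eta\ge c_0b/2-2$, so the contribution is $\lesssim b^{C}e^{-c_0b/8}W_1\lesssim W_1$.

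*Step 2: $I_2\lesssim W_0+W_1+W_2$.* Write $u=v+v^\perp$ with $v\in\mathcal P$ and $v^\perp\in\mathcal P^\perp$, so that $\bar u=\bar v$. In the region of $I_2$ we have $\|v^\perp\|\le\rho(\bar v)\le1$, and hence $v-\mathbf 1\in\mathcal C$. Integration over $v^\perp$ cancels $\rho(\bar v)^{-\nu}$. By the Lipschitz property,

$$I_2\lesssim\int_{\mathcal C}e^{f_\kappa(v)/2}\,\mathrm dv,$$

with Lebesgue measure on $\mathcal P$.

For $\kappa\ge0$, the maximum of $f_\kappa$ on $\mathcal C$ is $\beta\kappa$, attained exactly on $\kappa F$. Lemma 1 gives $f_\kappa(v)\le\beta\kappa-c\,\mathrm{dist}(v,\kappa F)$ on $\mathcal C$. Covering $\kappa F$ by $C(1+\kappa)^i$ unit balls shows that the last integral is $\lesssim W_2$.

For $\kappa<0$, we have $f_\kappa(v)\le f_0(v)+\kappa$, since some $v_k\ge\bar v$. Thus $I_2\lesssim e^{\kappa/2}$. If $t_*+\kappa<0$, this is $\lesssim W_0$ by (12). Otherwise, (11) gives $W_1\ge e^{(t_*+\kappa)/2}b^{-\nu}\gtrsim e^{\kappa/2}$.

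Steps 1 and 2 and Lemma 3 prove the upper bound. We turn to the lower bounds.

*Step 3: $L\gtrsim W_1$ when $\ell\ge\theta\kappa_+$ and $t_*+\kappa\ge0$.* For $v\in\kappa_+G$, let

$$\tilde v=v+(m/r)(t_*-\theta\kappa_+)\mathbf 1_Z\in H_{t_*},$$

where $\mathbf 1_Z$ is the indicator vector of $Z$. By (11), $\|\tilde v-v\|\lesssim b$. Also $h(\tilde v)\lesssim b$. For $\kappa\ge0$ this follows from $h(v)=0$; for $\kappa<0$ we have $v=0$ and $h(\tilde v)=0$ directly. By Lemma 1 there is a point $u^0\in\Delta_{t_*}$ with $\|u^0-v\|\lesssim b$.

Lemma 4(b) with $\rho=b$ now provides a set $Q_v$ of volume $\gtrsim V(b,x(t_*))$, lying within distance $C_1b$ of $v$. On this set,

$$M(u)\le1,\qquad|\bar u-t_*|\le1,\qquad f_\kappa(u)\ge g_\kappa(t_*)-C.$$

Also $\rho(\bar u)\asymp b$ and $d(u)\le C_1b$, so $Q_v\subset\Omega_R$ for a fixed $R$. The set $\kappa_+G$ contains $\gtrsim(1+\kappa_+/b)^j$ points at mutual distances greater than $2C_1b$. Their sets $Q_v$ are disjoint, and (9) gives $L\gtrsim W_1$.

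*Step 4: $L\gtrsim W_1$ in all cases.* Let $F'\subset F$ be a fixed polytope of dimension $i$ on which $\bar v\ge\theta'$. We first show that

$$L\gtrsim W_2\quad\text{if }\kappa\ge0\text{ and }\ell\le\theta'\kappa.\tag{14}$$

Take $u=v+v^\perp$, where $v\in\mathcal P$, $\mathrm{dist}(v,\kappa F')\le1$ and $\|v^\perp\|\le\rho(\bar v)$. Then $\rho(\bar v)\le e^{1/2}$, $u\in\Omega_4$ and $f_\kappa(u)\ge\beta\kappa-C$. Integration over $v^\perp$ cancels $\rho^{-\nu}$, and the set of $v$ has volume $\gtrsim(1+\kappa)^i$. This proves (14).

For $v\in F$, (3) and (5) give $g_1(\bar v)\ge\beta\ge g_1(\theta)$, so $\bar v\ge\theta$. Thus (14) applies with $F'=F$ and $\theta'=\theta$. For $\kappa\ge0$ and $\ell\le\theta\kappa$, it follows that

$$W_1=e^{\kappa g_1(\theta)/2}(1+\kappa)^j\lesssim W_2\lesssim L,\tag{15}$$

because either $g_1(\theta)<\beta$ or $G\subset F$. In every case not covered by (15) or Step 3, we have $t_*+\kappa<0$. Then (12) and Lemma 3 apply.

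*Step 5: $L\gtrsim W_2$ in all cases.* Only $\kappa\ge0$ with $\ell>\theta\kappa$ remains.

Suppose first that all points of $F$ have mean $\theta$. Then $\beta=g_1(\theta)$ and $F=G$. By (11), $g_\kappa(t_*)\ge\beta\kappa+b-2$. Therefore

$$L\gtrsim W_1\ge e^{b/2-1}b^{-\nu-j}W_2\gtrsim W_2.$$

Otherwise, some $v\in F$ has $\bar v>\theta$. The definition of $\theta$ then forces $g_1(\bar v)>\beta$. Fix $\theta'\in(\theta,\bar v)$ with $g_1(\theta')>\beta$. The points of $F$ with mean at least $\theta'$ form a polytope of dimension $i$, so (14) covers $\ell\le\theta'\kappa$. For $\ell>\theta'\kappa$,

$$g_\kappa(\ell)-\beta\kappa\ge\{g_1(\theta')-\beta\}\kappa+(\ell-\theta'\kappa)\ge c(\ell+\kappa).$$

Since $g_\kappa(t_*)\ge g_\kappa(\ell)-2m\log b$ and $b\le1+\ell$, we obtain

$$L\gtrsim W_1\ge e^{\beta\kappa/2}e^{c(\ell+\kappa)/2}(1+\ell)^{-m-\nu}\gtrsim W_2.$$

Together with Lemma 3, this completes part (b).

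**Part (c).** Take a non-zero $v^0\in\mathcal C$ with $f_0(v^0)\ge0$. Then $\bar v^0>0$, because $f_0(v)\le m\bar v$ with equality only for constant $v$. Fix $\xi_1,\xi_2$, and choose $a_0\ge0$ with $a_0\bar v^0\ge\ell+1$.

Consider $u=v+v^\perp$, where $v\in\mathcal P$ is within distance $1$ of the ray $\{av^0:a\ge a_0\}$ and $\|v^\perp\|\le\rho(\bar v)\le1$. These points lie in $\Omega_3$ and satisfy $f_\kappa(u)\ge-C-m|\kappa|$. Integration over $v^\perp$ cancels $\rho^{-\nu}$, and the set of $v$ has infinite volume. By (9), $L=\infty$. □

### A.2 Proofs of the corollaries

*Corollary 1.* Part (a) follows from

$$\Lambda^{q-1}\min(1,\xi_2)^{\nu/2}\le W_0\le\Lambda^{q-1}.$$

In part (b) the data are regular, so $b$ and $t_*$ depend only on $\xi_2$. We have $W_0,W_2\le1$ and

$$W_1\le e^{mt_*/2}=\max(1,\xi_2^{-m/2})\,b^{-m}.$$

This gives sufficiency. Equality holds on the curve $\kappa=\{(m-r)t_*+b\}/r$, where $x(t_*)=-b$. Concentrating $\pi$ on this curve gives necessity. □

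*Corollary 2.* Constants here may also depend on the parameters in (6). On $\xi_2\ge1$, Theorem 1 gives $L\asymp\Lambda^{q-1}$. This region contributes a finite amount exactly when $a_1,c_1,c_2>0$, which we now assume.

Let $r=0$ and $K=\max(1,\xi_1)\Lambda^2$. The integral

$$\int_0^1\min(1,K\xi_2)^{\nu/2}\xi_2^{a_2-1}\,\mathrm d\xi_2$$

is infinite for $a_2\le-\nu/2$, is $\asymp K^{-a_2}$ for $-\nu/2<a_2<0$, and is $\lesssim1+\log K$ for $a_2\ge0$. Multiplying by $\Lambda^{q-1}$ and integrating over $\xi_1$ adds exactly the requirement $a_2+c_1>0$.

Let $r\ge1$ and $\xi_2<1$. Put $\kappa_0=(m-r)t_*/r$, so that $x(t_*)=r(\kappa_0-\kappa)$ and $1+\kappa_0\asymp b$. The prior density of $\kappa$ has order $e^{c_1\kappa}$ for $\kappa<0$ and $e^{-a_1\kappa}$ for $\kappa\ge0$. The integrals of $W_1$ against this density over $\kappa<0$, $0\le\kappa\le\kappa_0$ and $\kappa>\kappa_0$ have the respective orders

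$$e^{rt_*/2}b^{r-1-\nu},\qquad e^{rt_*/2}b^{-\nu}\int_0^{\kappa_0}e^{(r/2-a_1)\kappa}(1+\kappa_0-\kappa)^{r-1}\mathrm d\kappa,\qquad e^{mt_*/2-a_1\kappa_0}b^{-\nu}.$$

Let $a_*=\max\{r/2,\ m/2-a_1(m-r)/r\}$. The sum of the three terms has order

$$e^{a_*t_*}b^{k-\nu}=\xi_2^{-a_*}b^{k-\nu-2a_*},$$

where $k=r-1$, $r$ or $0$ according as $a_1$ is greater than, equal to or less than $r/2$. The last exponent of $b$ is at most $-\nu\le-2$. Hence the integral against $\xi_2^{a_2-1}$ on $(0,1)$ is finite exactly when $a_2\ge a_*$. In that case $a_2>0$, and $W_0+W_2\le2\Lambda^{q-1}$ is integrable as well. □

*Corollary 3.* Condition (4) is necessary by Theorem 1(c), so assume it. The function $W_0$ is integrable. This settles $r=0$, where $\beta=0$.

Let $r\ge1$. If $\ell\le\theta\kappa_+$, then $W_1\lesssim W_0+W_2$ by (12) and (15). If $\ell>\theta\kappa_+$, then $W_1\le\xi_2^{-m/2}(1+\kappa_+)^j$, which is integrable. Propriety is thus equivalent to integrability of $W_2$, that is, to $\beta<2$. □

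### A.3 Proof of Theorem 2

Constants here may also depend on $X_1$ and $X_2$. Let the $K\ge1$ columns of $Q$ be an orthonormal basis of the orthogonal complement of the column space of $X_0$. Write $z$ as the sum of a vector in the null space of $B$ and $B^+Bz$, where $B^+=B'(BB')^{-1}$. Integrating out $\mu$ and $z$ leaves a constant times the $N(0,\Sigma)$ density at $\tilde y=Q'y$, where

$$\Sigma=\tau^{-1}I_K+\sum_{k=1}^m(\tau\xi_1e^{\gamma_k})^{-1}v_kv_k'$$

and the $v_k$ are the columns of $Q'X_2B^+$.

Append the unit vectors of $\mathbb R^K$ to this list of vectors, and put $t=\log(\tau\xi_1)$. Then $\Sigma=\sum_le^{-a_l}v_lv_l'$, where each $a_l$ is $t+\kappa$ or one of the $t+\gamma_k$. Exclude those $y$ for which $\tilde y$ lies in a proper subspace spanned by members of the list, including $\{0\}$. This removes finitely many proper subspaces of $\mathbb R^N$.

Let $a$ be the least number such that $\{v_l:a_l\le a\}$ spans $\mathbb R^K$. Then $\Sigma\ge ce^{-a}I_K$. The vectors with $a_l<a$ span a proper subspace. Let $y_0\ne0$ be the projection of $\tilde y$ on its orthogonal complement. The Cauchy–Schwarz inequality gives

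$$\tilde y'\Sigma^{-1}\tilde y\ge\frac{(y_0'\tilde y)^2}{y_0'\Sigma y_0}\ge ce^a.$$

The constants are uniform because only finitely many subsets of the list occur. Since $a$ is one of the $a_l$, the normal density is at most

$$C\exp(Ka/2-ce^a)\lesssim e^{-|a|/2}\le\sum_le^{-|a_l|/2}.$$

For $q=1$, the prior of $\gamma$ is, up to a fixed factor, the law of $\xi_2^{-1/2}e^{-t/2}\Gamma$, where the Gaussian vector $\Gamma$ has a distribution free of the parameters. As $\mathrm d\tau/\tau=\mathrm dt$, Tonelli's theorem bounds the integrated likelihood by a constant times

$$1+\sup_{s\in\mathbb R}\int_{-\infty}^\infty\exp\left(-\tfrac12\left|t+se^{-t/2}\right|\right)\mathrm dt .$$

If $s\le0$, the function $t+se^{-t/2}$ has derivative at least $1$, so the integral is at most $4$. If $s>0$, its derivative has absolute value at least $1/2$ outside the interval where $1<se^{-t/2}<3$. That interval has length $2\log3$, and the function is monotone on each side of it. The integral is then at most $16+2\log3$. Hence the integrated likelihood is bounded. □

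## References

Berger, J. O., De Oliveira, V., Sansó, B. (2001). Objective Bayesian analysis of spatially correlated data. *Journal of the American Statistical Association, 96*, 1361–1374.

Fahrmeir, L., Kneib, T. (2009). Propriety of posteriors in structured additive regression models: Theory and empirical evidence. *Journal of Statistical Planning and Inference, 139*, 843–859.

Faulkner, J. R., Minin, V. N. (2018). Locally adaptive smoothing with Markov random fields and shrinkage priors. *Bayesian Analysis, 13*, 225–252.

Fernández, C., Steel, M. F. J. (1999). On the dangers of modelling through continuous distributions: A Bayesian perspective. In *Bayesian statistics 6*. Oxford: Oxford University Press.

Hobert, J. P., Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association, 91*, 1461–1473.

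Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards, 49*, 263–265.

Klein, N., Kneib, T. (2016). Scale-dependent priors for variance parameters in structured additive distributional regression. *Bayesian Analysis, 11*, 1071–1106.

Kowal, D. R., Matteson, D. S., Ruppert, D. (2019). Dynamic shrinkage processes. *Journal of the Royal Statistical Society, Series B, 81*, 781–804.

Lang, S., Fronk, E.-M., Fahrmeir, L. (2002). Function estimation with locally adaptive dynamic models. *Computational Statistics, 17*, 479–499.

Lin, S. (2017). Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics, 8*. arXiv:1003.5338.

Mascaretti, A., Kowal, D. R. (2026). Graph-dependent shrinkage priors for Bayesian trend filtering. arXiv:2608.23802.

Speckman, P. L., Sun, D. (2003). Fully Bayesian spline smoothing and intrinsic autoregressive priors. *Biometrika, 90*, 289–302.

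Sun, D., Speckman, P. L. (2008). Bayesian hierarchical linear mixed models for additive smoothing splines. *Annals of the Institute of Statistical Mathematics, 60*, 499–517.

Sun, D., Tsutakawa, R. K., He, Z. (2001). Propriety of posteriors with improper priors in hierarchical linear mixed models. *Statistica Sinica, 11*, 77–95.

Yue, Y., Speckman, P. L. (2010). Nonstationary spatial Gaussian Markov random fields. *Journal of Computational and Graphical Statistics, 19*, 96–116.

Yue, Y. R., Simpson, D., Lindgren, F., Rue, H. (2014). Bayesian adaptive smoothing splines using stochastic differential equations. *Bayesian Analysis, 9*, 397–424. Preprint arXiv:1209.2013.

Yue, Y. R., Speckman, P. L., Sun, D. (2012). Priors for Bayesian adaptive spline smoothing. *Annals of the Institute of Statistical Mathematics, 64*, 577–613.
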